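\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Minimax Estimation for Count Data with Arbitrary Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of Poisson parameters from counts on an arbitrary family of possibly overlapping strata and, more generally, estimation of $B\la$ from $X\sim\Po(A\la)$ for arbitrary nonnegative matrices $A$ and $B$.
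We prove that the minimax entropy risk always lies between $\Ga/2$ and $11\Ga/5$, where $\Ga$ is the supremum of the standardized Cram\'er--Rao bound.
There is no remainder term and no condition on the dimension, the design or the size of the counts.
An estimator computed by convex programming has risk at most $16\Ga$.
For stratified data we evaluate $\Ga$ exactly, as a maximum over orderings of the cells.
When the means of the observed counts are estimated, we find for every design an exactly minimax estimator under chi-square loss and an admissible shrinkage estimator within a factor two of minimax under entropy loss.
Bounds for predictive densities follow.
\end{abstract}

\section{Introduction}
In the normal linear model with known covariance, the minimax risk under a quadratic loss equals the Cram\'er--Rao bound, whatever the design.
There is an equally general formula for predictive densities (Liang and Barron 2004).
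These facts supply the benchmark for shrinkage estimation in regression, and they rest on translation invariance.

Poisson models have no such invariance, and their decision theory has mostly been developed for one count per parameter (e.g., Clevenson and Zidek 1975; Komaki 2004, 2015).
In that case Li and Komaki (2022) and Li (2023) gave predictive densities whose risk is within a factor $1.04$ of minimax.
Hamura (2021) studied what happens when aggregated counts are also available.
For $m$ cell counts and an independent count of their total, he showed that the minimax risk under standardized squared error is $m-1/2$ and found an admissible minimax estimator.
For nested hierarchies he proved domination results, mainly under entropy losses, but did not determine the minimax risk; see Hamura (2022) for multinomial data.
His calculations use a factorization of the likelihood along the hierarchy.
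The factorization is lost when strata overlap, as they do when deaths are counted by region in one survey and by age in another.

We determine the minimax entropy risk, up to a factor $4.4$, for all such problems at once.
Suppose that $X\sim\Po(A\la)$ is observed and $B\la$ is to be estimated.
Divide the Cram\'er--Rao bound for each coordinate of $B\la$ by that coordinate, add the results, and let $\Ga$ be the supremum over $\la$.
Our main theorem is
\[
\frac12\,\Ga\ \le\ \text{minimax entropy risk}\ \le\ \frac{11}{5}\,\Ga .
\]
The lower bound is a standard large-count argument.
The upper bound is not asymptotic.
It covers parameters for which almost all counts are zero, so that the weights of the efficient estimator cannot be estimated accurately.
It also covers designs in which $\Ga$ is far smaller than the number of parameters.

We then compute $\Ga$ for estimating the cell means from any family of strata.
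List the cells in some order and credit the exposure of each stratum to its first cell.
Then $\Ga$ is the largest possible sum of the reciprocals of the credits.
This gives $m-1/2$ in Hamura's basic model and $1+1/2+\dots+1/m$ when all cells and all pairs of cells are counted.
The second example also shows that the equality between $\Ga$ and the minimax standardized squared error in the basic model fails by an unbounded factor under overlap.

Several results outside the shrinkage literature are related.
Juditsky and Nemirovski (2009), following Donoho (1994), used convex programming to construct nearly minimax estimators of a single linear functional, including in Poisson models.
Our loss involves many functionals and weights them by their unknown sizes.
Jiang, Raskutti and Willett (2015) obtained squared error rates for sparse Poisson inverse problems under conditions on the design.
Compton et al.\ (2026) proved that a mixture of $M$ arbitrary known densities can be estimated from $n$ observations with Kullback--Leibler risk $O(M/n)$.
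That is the fixed-sample counterpart of the special case $B=A$, in which $\Ga$ is just the dimension.
For this case we obtain the exact minimax risk under chi-square loss, and the entropy risk within a factor two.

Section \ref{sec:results} contains the main theorem and the explicit estimator.
Section \ref{sec:strata} treats overlapping strata.
Section \ref{sec:ext} deals with the case $B=A$ and with prediction.
All proofs are collected in the Appendix.

\section{Main Results}\label{sec:results}
\subsection{The problem}
Let $A=(a_{ki})$ and $B=(b_{ji})$ be known $K\times m$ and $J\times m$ matrices with nonnegative entries and nonzero rows $a_k^\top$ and $b_j^\top$.
For an unknown $\la\in(0,\infty)^m$, put $\mu=A\la$ and $\nu=B\la$.
We observe independent variables $X_k\sim\Po(\mu_k)$, $k=1,\dots,K$, and estimate $\nu$.
No rank condition is imposed.
Thus order restrictions and identity-link regressions with signed covariates are included, by writing the parameter as a positive combination of the generators of a polyhedral cone.

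We use the entropy and chi-square losses
\[
L^{\KL}(d,\nu)=\sum_{j=1}^J\Big(d_j-\nu_j-\nu_j\log\frac{d_j}{\nu_j}\Big),\qquad
L^{\chi}(d,\nu)=\sum_{j=1}^J\frac{(d_j-\nu_j)^2}{d_j},\qquad d\in(0,\infty)^J.
\]
Since $\log u\le u-1$, we have $L^{\KL}\le L^\chi$.
For comparison we also consider the standardized squared error $L^{\SE}(d,\nu)=\sum_j(d_j-\nu_j)^2/\nu_j$, $d\in\mathbb R^J$.
The three minimax risks over $\la\in(0,\infty)^m$ are denoted by $R^{\KL}$, $R^\chi$ and $R^{\SE}$.
A dot subscript denotes summation, $e_k$ is the $k$th unit vector, and $z_+=\max(z,0)$.

The Fisher information is $I_A(\la)=\sum_k a_ka_k^\top/\mu_k$.
The Cram\'er--Rao bound for $\nu_j$ is
\begin{equation}\label{eq:V}
V_j(\la)=\sup_{z:\,b_j^\top z\ne0}\frac{(b_j^\top z)^2}{z^\top I_A(\la)z}
=\min\Big\{\sum_{k=1}^Ku_k^2\mu_k:\ \sum_{k=1}^Ku_ka_k=b_j\Big\},
\end{equation}
where the second equality is the Gauss--Markov theorem.
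This quantity is positive, and it is infinite exactly when $b_j$ is outside the row space of $A$.
Define
\[
\gamma(\la)=\sum_{j=1}^J\frac{V_j(\la)}{\nu_j},\qquad \Ga=\sup_{\la\in(0,\infty)^m}\gamma(\la).
\]

\subsection{Minimax risk}
The first lemma is the large-count lower bound.

\begin{lem}\label{lem:lower}
Let $\la^0\in(0,\infty)^m$ and $0<\ep<1$.
There are compactly supported priors $\pi_1,\pi_2,\dots$, not depending on $A$ or $B$, whose Bayes risks under $L^{\KL}$ have lower limit at least
\[
\frac{1-\ep}{1+\ep}\cdot\frac{\gamma(\la^0)}2 .
\]
Under $L^\chi$ and $L^{\SE}$ the lower limit is at least twice this quantity.
\end{lem}

The second says that no prior is much less favorable than these.

\begin{lem}\label{lem:upper}
The Bayes risk of every finitely supported prior under $L^{\KL}$ is at most $11\Ga/5$.
\end{lem}

To prove Lemma \ref{lem:upper}, we let the exposure grow continuously and follow the posterior variances of the $\sqrt{\nu_j}$.
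Their rates of decrease are all governed by the Fisher information at one point, the posterior mean of $\la$.
This is why a single supremum of $\gamma$ suffices.
Differentiation in the exposure is familiar from Komaki (2006) and Guo, Shamai and Verd\'u (2008).
Comparing a squared loss with a rate of learning is in the spirit of the information ratio of Russo and Van Roy (2016).

\begin{thm}\label{thm:main}
For all $A$ and $B$ as above,
\begin{itemize}
\item[\rm(i)] $\Ga/2\le R^{\KL}\le 11\Ga/5$;
\item[\rm(ii)] $\Ga\le R^{\chi}\le 16\Ga$.
\end{itemize}
\end{thm}

Neither lower constant can be increased.
For (ii) this follows from Theorem \ref{thm:balanced} below.
For (i), the binomial rule of Braess and Sauer (2004) has maximum Kullback--Leibler risk $\{1+o(1)\}/(2n)$, so by Fatou's lemma its Poisson limit has risk at most $1/2$ when $A=B=1$.
We do not know whether $R^{\KL}=\Ga/2$ for every design.

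\subsection{An explicit estimator}
Assume that $\Ga<\infty$.
The estimator is built by repeatedly improving a pilot estimate $y\in[0,\infty)^J$ with a fresh fraction $t$ of the data.
Let $\mathcal K_y$ be the set of pairs $(U,h)$, with $U$ a real $J\times K$ matrix and $h\in(0,\infty)^J$, such that $UA=B$ and $h_j\ge y_j/2$ for all $j$.
The matrix $U$ defines a linear unbiased estimator, and $h$ will serve as a floor for it.
Put
\[
F_{y,t}(U,h;\la)=\sum_{j=1}^J\Big\{\frac1{th_j}\sum_{k=1}^KU_{jk}^2\mu_k+h_j-\max\Big(\frac{y_j}2,\frac{\nu_j}4\Big)\Big\}.
\]

\begin{lem}\label{lem:program}
The minimum of $\sup_\la F_{y,t}(U,h;\la)$ over $\mathcal K_y$ is attained and is at most $4\Ga/t$.
\end{lem}

By linear programming duality, a minimizer is found by minimizing $\sum_j\{h_j-(1-\tau_j)y_j/2\}$ over $(U,h)\in\mathcal K_y$ and $\tau\in[0,1]^J$ subject to
\[
\sum_{j,k}\frac{a_{ki}U_{jk}^2}{h_j}\le\frac t4\sum_jb_{ji}\tau_j,\qquad i=1,\dots,m.
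\]
This is a second-order cone program, and it does not involve $\Ga$.
Fix one minimizer for each $(y,t)$.

Assign each counted event independently to batch $r\in\{1,2,\dots\}$ with probability $2^{-r}$, and let $X^{(r)}$ be the vector of counts in batch $r$.
Choose $n\ge1$ so that all batches after the $n$th are empty, and set $y^{(n+1)}=0$.
For $r=n,\dots,1$, let $(U^{(r)},h^{(r)})$ be the minimizer for $(y^{(r+1)},2^{-r})$ and put
\begin{equation}\label{eq:rec}
T^{(r)}=2^rU^{(r)}X^{(r)},\qquad y_j^{(r)}=(T_j^{(r)})_+ .
\end{equation}
Finally let
\[
\tilde\nu_j=\max(T_j^{(1)},h_j^{(1)}),\qquad \hat\nu(X)=E[\tilde\nu\mid X].
\]
An empty batch returns $y^{(r)}=0$, so the result does not depend on the choice of $n$.

\begin{thm}\label{thm:explicit}
At every $\la$, the estimators $\tilde\nu$ and $\hat\nu$ have risk at most $16\Ga$ under $L^\chi$, and hence under $L^{\KL}$.
\end{thm}

\section{Overlapping Strata}\label{sec:strata}
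\subsection{Entropy loss}
Let $\cS$ be any family of nonempty subsets of $\{1,\dots,m\}$, with known exposures $w_S>0$.
We observe independent counts
\[
X_S\sim\Po(w_S\la_S),\qquad \la_S=\sum_{i\in S}\la_i,\qquad S\in\cS,
\]
and estimate $\la$, so that $B$ is the identity matrix.
We assume that $\cS$ contains all singletons.
If $\{i\}$ is missing, taking $z=e_i$ in (\ref{eq:V}) and letting $\la_i\to0$ shows that $\Ga=\infty$.

For an ordering $\sigma=(\sigma(1),\dots,\sigma(m))$ of the cells, let
\[
g_r(\sigma)=\sum\big\{w_S:\ S\in\cS,\ \sigma(r)\in S,\ \sigma(1),\dots,\sigma(r-1)\notin S\big\}.
\]
Let $M(\la)=\mathrm{diag}(\la)^{1/2}I_A(\la)\,\mathrm{diag}(\la)^{1/2}$, so that $\gamma(\la)=\tr M(\la)^{-1}$.

\begin{lem}\label{lem:order}
For every differentiable convex function $\varphi$ on $(0,\infty)$,
\[
\sup_\la\tr\varphi(M(\la))=\max_\sigma\sum_{r=1}^m\varphi(g_r(\sigma)).
\]
\end{lem}

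The $g_r(\sigma)$ are the increments of a coverage function that appear in the greedy algorithm of Edmonds (1970).
We prove the lemma by turning the eigenvectors of $M(\la)$ into a random ordering, using determinantal measures.

\begin{thm}\label{thm:strata}
For every such family $\cS$ and all exposures,
\[
\Ga=\max_\sigma\sum_{r=1}^m\frac1{g_r(\sigma)} .
\]
Hence the minimax entropy risk lies between $1/2$ and $11/5$ times this maximum.
\end{thm}

In the first three examples below, all exposures equal one.
\begin{itemize}
\item[(a)] Consider the hierarchy in Section 4 of Hamura (2021), with $N_d$ strata at level $d=0,\dots,D$, where $N_0=1$ and $N_D=m$.
Under any ordering, one cell has credit $D+1$ and $N_d-N_{d-1}$ cells have credit $D+1-d$.
Therefore
\[
\Ga=\frac1{D+1}+\sum_{d=1}^D\frac{N_d-N_{d-1}}{D+1-d},
\]
which is $m-1/2$ for $D=1$.
\item[(b)] Suppose that the cells, rows and columns of an $n_1\times n_2$ table are counted.
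If $c$ cells come first in both their row and their column, the sum is $n_1n_2-(n_1+n_2)/2+c/3$.
Listing a diagonal first maximizes $c$, so
\[
\Ga=n_1n_2-\frac{n_1+n_2}2+\frac{\min(n_1,n_2)}3 .
\]
\item[(c)] If all cells and all pairs of cells are counted, then $g_r=m-r+1$ and $\Ga=\sum_{r=1}^m1/r$.
The minimax entropy risk is of order $\log m$, as against order $m$ without the aggregated counts.
\item[(d)] Let the cells be the vertices of a graph with independence number $\alpha$.
Count each cell with exposure $1$ and each edge with exposure at least $m$.
The cells with credit $1$ form an independent set, and the others contribute less than $1$ in total.
Listing a largest independent set last shows that $\alpha\le\Ga<\alpha+1$.
\end{itemize}

It is NP-hard to approximate $\alpha$ within a factor $m^{1-\ep}$, for any $\ep>0$ (Zuckerman 2007).
By (d), the same is true of the minimax entropy risk.
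The estimator of Theorem \ref{thm:explicit} attains this risk up to a constant without computing it.

\subsection{Standardized squared error}
In Hamura's basic model, $R^{\SE}=m-1/2=\Ga$.
In general, however, aggregated counts cannot reduce $R^{\SE}$ by more than a factor $e$.

\begin{prp}\label{prp:SE}
Let $W=\sum_{i=1}^m1/w_{\{i\}}$. Then $\max(\Ga,W/e)\le R^{\SE}\le W$.
\end{prp}

In example (c), $R^{\SE}$ is of order $m$ while $\Ga$ is of order $\log m$.
So Theorem \ref{thm:main} has no analogue for $L^{\SE}$.

\section{Extensions}\label{sec:ext}
\subsection{Exact minimaxity and admissibility}
We return to an arbitrary $A$ and take $B=A$.
For a nested hierarchy, $L^{\KL}$ is then the loss in Section 4 of Hamura (2021).
Let $p$ be the rank of $A$, let $C=\{A\la:\la\in(0,\infty)^m\}$, and let $d\xi$ be $p$-dimensional Lebesgue measure on the cone $C$.
Put
\[
Z(x)=\int_C\Big(\prod_{k=1}^K\xi_k^{x_k}\Big)e^{-\xi_\cdot}\,d\xi .
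\]
The posterior means of $\mu$ under the flat prior $d\xi$ and the shrinkage prior $\xi_\cdot^{1-p}d\xi$ are, respectively,
\[
\hat\mu^{\rm O}_k(X)=\frac{Z(X+e_k)}{Z(X)}\qquad\text{and}\qquad
\hat\mu(X)=\Big(1-\frac{p-1}{X_\cdot+p}\Big)\hat\mu^{\rm O}(X).
\]

\begin{thm}\label{thm:balanced}
Let $B=A$. Then $\Ga=p$, and the following hold.
\begin{itemize}
\item[\rm(i)] $R^\chi=p$, and $\hat\mu^{\rm O}$ is minimax under $L^\chi$.
\item[\rm(ii)] Under $L^{\KL}$, the estimator $\hat\mu$ is admissible, has risk at most $p$, and dominates $\hat\mu^{\rm O}$ if $p\ge2$. In particular, $p/2\le R^{\KL}\le p$.
\end{itemize}
\end{thm}

The proof of (i) uses the sign of a boundary term, as Hartigan (2004) did for a normal mean in a convex set.
The shrinkage of the total in (ii) is that of Clevenson and Zidek (1975) and Komaki (2004).

\subsection{Predictive densities}
Let $A$ and $B$ be arbitrary with $\Ga<\infty$.
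Let $Y_j\sim\Po(\nu_j)$, $j=1,\dots,J$, be independent of each other and of $X$.
Let $R^{\rm P}$ be the minimax Kullback--Leibler risk of a predictive density for $Y$ based on $X$.
Put $I_B(\la)=\sum_jb_jb_j^\top/\nu_j$.
Let $\eta_i(\la)\ge0$ be the eigenvalues of $I_A(\la)^+I_B(\la)$, where $+$ denotes the Moore--Penrose inverse, and define
\[
\De=\sup_\la\sum_{i=1}^m\log\{1+\eta_i(\la)\}.
\]
In the normal linear model, the minimax risk is the analogue of $\De/2$.

\begin{thm}\label{thm:pred}
\hfill
\begin{itemize}
\item[\rm(i)] $\De/2\le R^{\rm P}\le5\De\{1+(\log\De)_+\}$.
\item[\rm(ii)] If $I_B(\la)\preceq I_A(\la)$ for all $\la$, then $R^{\rm P}\le3.2\,\De$.
\item[\rm(iii)] If $B=sA$ with $s>0$, then $R^{\rm P}\le\De=p\log(1+s)$.
\end{itemize}
\end{thm}

For predicting the cell counts with future exposure $s$ in the model of Section \ref{sec:strata}, Lemma \ref{lem:order} gives $\De=\max_\sigma\sum_r\log\{1+s/g_r(\sigma)\}$.
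We do not know whether the logarithmic factor in (i) is needed.

\section{Appendix}
\subsection{A minimax lemma}
We record the standard form of the minimax theorem that we need.

\begin{lem}\label{lem:minimax}
Consider estimation under $L^{\KL}$, or prediction under Kullback--Leibler loss.
If every finitely supported prior has Bayes risk at most $c$, then the minimax risk is at most $c$.
\end{lem}

\noindent{\bf Proof.}\ \
Enlarge the action space to $[0,\infty]^J$, with infinite loss at the new points, or to the set of subprobability mass functions.
Neither change affects the minimax risk.
The sample space is countable, so the set of all rules is compact in the product topology.
The risk at each $\la$ is lower semicontinuous by Fatou's lemma.

Let $c'>c$ and let $\Theta$ be a finite set of parameters.
The vectors in $\mathbb R^\Theta$ that are coordinatewise at least the risk of some rule form a convex set, because the loss is convex.
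Suppose that this set misses $(-\infty,c')^\Theta$.
A separating hyperplane then gives a prior on $\Theta$ under which every rule with finite risk on $\Theta$ has average risk at least $c'$.
This is impossible, since the Bayes rule has finite risk everywhere and average risk at most $c$.
Hence the closed sets of rules with risk at most $c'$ at $\la$ have the finite intersection property as $\la$ varies, and some rule belongs to all of them.
\qed

\subsection{Proofs}
\noindent{\bf Proof of Lemma \ref{lem:lower}.}\ \
Let $q$ be a smooth density on the box $\prod_i[(1-\ep)\la_i^0,(1+\ep)\la_i^0]$ that vanishes on the boundary and has a finite Fisher information matrix $I_q$; a product of squared cosines will do.
Let $\pi_n$ be the law of $\la=n\theta$, where $\theta\sim q$.

Under $\pi_n$ we have $\nu_j\le c_j:=n(1+\ep)b_j^\top\la^0$.
Replacing $d_j$ by $\min(d_j,c_j)$ does not increase any of the losses, so we may assume that $d_j\le c_j$.
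The $j$th term of $L^{\KL}$ is then
\[
\int_{d_j}^{\nu_j}\frac{\nu_j-u}{u}\,du\ge\frac{(d_j-\nu_j)^2}{2c_j},
\]
and the $j$th terms of $L^\chi$ and $L^{\SE}$ are at least $(d_j-\nu_j)^2/c_j$.

The Fisher information for $\theta$ is $nI_A(\theta)\preceq nI_A(\la^0)/(1-\ep)$.
The van Trees inequality (Gill and Levit 1995) in a direction $z\ne0$ gives, for every estimator,
\[
\frac1nE[(d_j-\nu_j)^2]\ge\frac{(b_j^\top z)^2}{z^\top I_A(\la^0)z/(1-\ep)+z^\top I_qz/n}.
\]
Let $n\to\infty$, take the supremum over $z$ using (\ref{eq:V}), and sum over $j$.
\qed

\pf{Lemma \ref{lem:upper}}
We may assume that $\Ga<\infty$.
Let $\la\sim\pi$, where $\pi$ has finite support.
Given $\la$, let $X_k(t)$, $t\ge0$, be independent Poisson processes with rates $\mu_k$, and identify $X$ with $X(1)$.
We write $E_t$, $\Var_t$ and $\Cov_t$ for posterior moments given $X(t)$, and $\bar f=E_t[f]$.
The symbol $E$ refers to the joint law.

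We first show that, for every function $f$ of $\la$ and every $t>0$,
\begin{equation}\label{eq:flow}
-\frac{d}{dt}E[\Var_t(f)]=E\Big[\sum_{k=1}^K\frac{\Cov_t(f,\mu_k)^2}{\bar\mu_k}\Big].
\end{equation}
Let $W_f(x)=\sum_\la\pi(\la)f(\la)P_\la(X(t)=x)$, so that $\bar f(x)=W_f(x)/W_1(x)$.
The form of the Poisson probabilities gives
\[
\partial_tW_f(x)=\sum_k\{W_{f\mu_k}(x-e_k)-W_{f\mu_k}(x)\},\qquad
\bar f(x+e_k)=\frac{W_{f\mu_k}(x)}{W_{\mu_k}(x)}.
\]
Since $\bar f$ is bounded and the Poisson series converge locally uniformly in $t$, we may differentiate term by term and shift the index:
\begin{align*}
\frac d{dt}E[\bar f^2]&=\sum_x\{2\bar f(x)\,\partial_tW_f(x)-\bar f(x)^2\,\partial_tW_1(x)\}\\
&=\sum_{x,k}\big[2\{\bar f(x+e_k)-\bar f(x)\}W_{f\mu_k}(x)-\{\bar f(x+e_k)^2-\bar f(x)^2\}W_{\mu_k}(x)\big]\\
&=\sum_{x,k}W_{\mu_k}(x)\{\bar f(x+e_k)-\bar f(x)\}^2 .
\end{align*}
Here $W_{\mu_k}=W_1\bar\mu_k$ and $\bar f(x+e_k)-\bar f(x)=\Cov_t(f,\mu_k)/\bar\mu_k$.
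This proves (\ref{eq:flow}).

Next, put $s_j=(\nu_j/\bar\nu_j)^{1/2}$, so that $E_t[s_j^2]=1$, and define
\[
H_j=\Var_t(\sqrt{\nu_j}),\qquad
G_j=\frac{\Cov_t(\sqrt{\nu_j},\nu_j)}{\sqrt{\bar\nu_j}}=\bar\nu_jE_t[(s_j-1)^2(s_j+1)].
\]
The Bayes estimator under $L^{\KL}$ is $\bar\nu$, and the $j$th term of its posterior loss is
\[
r_j=\bar\nu_jE_t[2s_j^2\log s_j-s_j^2+1].
\]
We claim that
\begin{equation}\label{eq:compare}
H_j\le G_j,\qquad r_j\le\tfrac{11}{10}\,G_j .
\end{equation}
The first inequality holds because $H_j\le\bar\nu_jE_t[(s_j-1)^2]$.
For the second, the function
\[
s^{-2}\big\{\tfrac{11}{10}(s-1)^2(s+1)-(2s^2\log s-s^2+1)\big\},\qquad s>0,
\]
vanishes at $1$ and has derivative $(s-1)(11s^2-9s+2)/(10s^3)$.
The quadratic factor is positive, so the function is nonnegative.

Now let $u$ attain the minimum in (\ref{eq:V}) for $V_j(\bar\la)$, where $\bar\la\in(0,\infty)^m$ is the posterior mean.
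Then $\nu_j=\sum_ku_k\mu_k$ identically in $\la$, and the Cauchy--Schwarz inequality gives
\[
G_j^2=\frac1{\bar\nu_j}\Big\{\sum_ku_k\Cov_t(\sqrt{\nu_j},\mu_k)\Big\}^2
\le\frac{V_j(\bar\la)}{\bar\nu_j}\sum_k\frac{\Cov_t(\sqrt{\nu_j},\mu_k)^2}{\bar\mu_k}.
\]
Since $\sum_jV_j(\bar\la)/\bar\nu_j=\gamma(\bar\la)\le\Ga$, a second application of that inequality yields
\begin{equation}\label{eq:key}
\Big(\sum_jG_j\Big)^2\le\Ga\sum_{j,k}\frac{\Cov_t(\sqrt{\nu_j},\mu_k)^2}{\bar\mu_k}.
\end{equation}

Let $H(t)$, $G(t)$ and $r(t)$ be the expectations of $\sum_jH_j$, $\sum_jG_j$ and $\sum_jr_j$.
By (\ref{eq:flow})--(\ref{eq:key}) and Jensen's inequality,
\[
H(t)^2\le G(t)^2\le-\Ga H'(t).
\]
Thus $H$ is nonincreasing and $(1/H)'\ge1/\Ga$ as long as $H>0$, so that $H(t)\le\Ga/t$.
The Bayes risk $r(t)$ is nonincreasing, because $X(t)$ is sufficient for the path up to time $t$.
Therefore
\[
\frac{r(1)^2}2\le\int_{1/2}^1r(t)^2\,dt\le\Big(\frac{11}{10}\Big)^2\int_{1/2}^1G(t)^2\,dt
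\le\Big(\frac{11}{10}\Big)^2\Ga H(1/2)\le2\Big(\frac{11}{10}\Big)^2\Ga^2 ,
\]
which gives $r(1)\le11\Ga/5$.
\qed

\pf{Theorem \ref{thm:main}}
The lower bounds follow from Lemma \ref{lem:lower}.
The upper bound in (i) follows from Lemmas \ref{lem:upper} and \ref{lem:minimax}.
The upper bound in (ii) is Theorem \ref{thm:explicit}, which is proved below.
\qed

\pf{Lemma \ref{lem:program}}
Write $F=F_{y,t}$.
This function is continuous and convex in $(U,h)$, and concave in $\la$.
For fixed $\la$, its sublevel sets in $\mathcal K_y$ are compact.
Indeed, $h_j$ and $\sum_kU_{jk}^2\mu_k/h_j$ are bounded on such a set, and $\sum_kU_{jk}^2\mu_k\ge V_j(\la)>0$ keeps $h_j$ away from zero.

For a given $\la$, choose the rows of $U$ to attain the minima in (\ref{eq:V}) and take $h_j=\max(y_j/2,\nu_j/4)$.
Then
\begin{equation}\label{eq:single}
F(U,h;\la)=\sum_j\frac{V_j(\la)}{th_j}\le\frac{4\gamma(\la)}t\le\frac{4\Ga}t .
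\end{equation}
Let $c>4\Ga/t$, and suppose that the sets $\{F(\,\cdot\,;\la^l)\le c\}$, $l=1,\dots,n$, have no common point.
Separation of convex sets gives a probability vector $(q_l)$ with $\sum_lq_lF(\,\cdot\,;\la^l)\ge c$ on $\mathcal K_y$.
By concavity, $F(\,\cdot\,;\sum_lq_l\la^l)\ge c$ on $\mathcal K_y$, which contradicts (\ref{eq:single}).
By compactness, therefore, some $(U,h)$ satisfies $\sup_\la F\le c$.
Finally, $\sup_\la F$ is lower semicontinuous with compact sublevel sets, so its minimum is attained.
\qed

\pf{Theorem \ref{thm:explicit}}
For $z\in\mathbb R$ and $v>0$, let
\[
\rho(z,v)=\min_{h>0}\Big\{\frac{(z-v)^2}h+(h-v)_+\Big\}
=\begin{cases}(z-v)^2/v,&|z-v|\le v,\\ 2|z-v|-v,&|z-v|>v.\end{cases}
\]
Clearly $\rho(z_+,v)\le\rho(z,v)$.
Also, for $y\ge0$,
\begin{equation}\label{eq:contract}
(v/4-y/2)_++(y/2-v)_+\le\rho(y,v)/4 ,
\end{equation}
because $\rho(y,v)=v-2y+y^2/v$ if $y\le2v$ and $\rho(y,v)=2y-3v$ if $y>2v$.

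Fix $\la$.
The vectors $X^{(r)}\sim\Po(2^{-r}\mu)$ are independent.
Run (\ref{eq:rec}) from a deterministic $n$, with $y^{(n+1)}=0$, and call the output $\tilde\nu^{[n]}$.
Put
\[
Q_r=\sum_j\Big\{\frac{(T_j^{(r)}-\nu_j)^2}{h_j^{(r)}}+(h_j^{(r)}-\nu_j)_+\Big\},\qquad r=1,\dots,n,
\]
and $Q_{n+1}=\nu_\cdot$.
Then $\sum_j\rho(y_j^{(r)},\nu_j)\le Q_r$ for all $r\le n+1$.

Condition on the batches after the $r$th, and write $y=y^{(r+1)}$, $(U,h)=(U^{(r)},h^{(r)})$ and $t=2^{-r}$.
Then $T_j^{(r)}$ has mean $\nu_j$ and variance $\sum_kU_{jk}^2\mu_k/t$.
Since $h_j\ge y_j/2$, we have $(h_j-\nu_j)_+\le h_j-y_j/2+(y_j/2-\nu_j)_+$.
The conditional expectation of $Q_r$ is therefore at most
\[
F_{y,t}(U,h;\la)+\sum_j\{(\nu_j/4-y_j/2)_++(y_j/2-\nu_j)_+\}\le4\cdot2^r\Ga+\frac14Q_{r+1},
\]
by Lemma \ref{lem:program} and (\ref{eq:contract}).
Iterating,
\[
E_\la[Q_1]\le\sum_{r=1}^n4^{1-r}\cdot4\cdot2^r\Ga+4^{-n}\nu_\cdot\le16\Ga+4^{-n}\nu_\cdot .
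\]

If $d=\max(T,h)$ with $h>0$, then $(d-v)^2/d\le(T-v)^2/h+(h-v)_+$.
The first term on the right suffices when $T\ge h$ or $T<h\le v$, and the second suffices when $h>\max(T,v)$.
Hence $L^\chi(\tilde\nu^{[n]},\nu)\le Q_1$.
Almost surely $\tilde\nu^{[n]}=\tilde\nu$ for all large $n$, so Fatou's lemma gives the bound for $\tilde\nu$.
The bound for $\hat\nu$ follows from the convexity of $L^\chi$ in $d$.
\qed

\pf{Lemma \ref{lem:order}}
Let $u_S$ be the unit vector with entries $(\la_i/\la_S)^{1/2}$ for $i\in S$ and $0$ for $i\notin S$.
Then
\[
M(\la)=\sum_{S\in\cS}w_Su_Su_S^\top ,
\]
which is positive definite because $\cS$ contains the singletons.
Take $\la_{\sigma(r)}=\ep^r$ and let $\ep\to0$.
Each $u_S$ tends to the unit vector of the first cell of $S$, so $M(\la)$ tends to a diagonal matrix with entries $g_r(\sigma)>0$.
This shows that the supremum is at least the maximum.

For the converse we use two facts on determinantal measures (Lyons 2003).
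First, for each orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^m$, there is a random $k$-element subset $D$ of $\{1,\dots,m\}$ such that $P(D\cap S=\emptyset)=\det\{(I-\Pi)_{S,S}\}$ for every $S$.
Second, if the range of $\Pi$ is contained in that of $\Pi'$, then the corresponding sets can be coupled so that $D\subset D'$.

Fix $\la$.
Let $\kappa_1\ge\dots\ge\kappa_m$ be the eigenvalues of $M(\la)$, and let $\Pi_k$ project onto the span of the first $k$ vectors of a corresponding orthonormal eigenbasis.
Joining successive couplings into a Markov chain gives random sets $D_1\subset\dots\subset D_m$.
These define a random ordering $\sigma$ with $D_k=\{\sigma(1),\dots,\sigma(k)\}$.

The eigenvalues of $(I-\Pi_k)_{S,S}$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue.
That eigenvalue is at most $1-u_S^\top\Pi_ku_S$, since $u_S$ is a unit vector supported on $S$.
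Consequently,
\[
\sum_{r=1}^kE[g_r(\sigma)]=\sum_Sw_SP(D_k\cap S\ne\emptyset)\ge\sum_Sw_Su_S^\top\Pi_ku_S=\sum_{r=1}^k\kappa_r ,
\]
with equality for $k=m$.
Convexity and summation by parts now give
\begin{align*}
E\Big[\sum_r\varphi(g_r(\sigma))\Big]-\sum_r\varphi(\kappa_r)
&\ge\sum_r\varphi'(\kappa_r)\{E[g_r(\sigma)]-\kappa_r\}\\
&=\sum_{k=1}^{m-1}\{\varphi'(\kappa_k)-\varphi'(\kappa_{k+1})\}\sum_{r=1}^k\{E[g_r(\sigma)]-\kappa_r\}\ge0 .
\end{align*}
So some ordering satisfies $\sum_r\varphi(g_r(\sigma))\ge\tr\varphi(M(\la))$.
\qed

\pf{Theorem \ref{thm:strata}}
Apply Lemma \ref{lem:order} with $\varphi(x)=1/x$, and then Theorem \ref{thm:main}.
\qed

\pf{Proposition \ref{prp:SE}}
The estimator $(X_{\{i\}}/w_{\{i\}})_i$ has constant risk $W$, and $R^{\SE}\ge\Ga$ by Lemma \ref{lem:lower}.
Let $d$ have bounded risk, and let $x$ be an outcome with $x_{\{i\}}=0$.
As $\la_i\to0$ with the other coordinates fixed, the probability of $x$ tends to a positive limit.
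Hence $\{d_i(x)-\la_i\}^2/\la_i$ stays bounded, which forces $d_i(x)=0$.
The risk of $d$ is therefore at least $\sum_i\la_i\exp(-w_{\{i\}}\la_i)$, and this equals $W/e$ when $\la_i=1/w_{\{i\}}$ for all $i$.
\qed

\pf{Theorem \ref{thm:balanced}}
For every $\la$ we have $\gamma(\la)=\tr\{I_A(\la)^+I_A(\la)\}=p$.
Write $\xi=\La\theta$ with $\La=\xi_\cdot$.
Then $d\xi\propto\La^{p-1}d\La\,\omega(d\theta)$ for a probability measure $\omega$ on $\{\theta\in C:\theta_\cdot=1\}$.
Under any prior that is a product of a measure for $\La$ and $\omega$, the variables $\La$ and $\theta$ are independent a posteriori, and the posterior mean $\hat\theta$ of $\theta$ is the same.
With $N=X_\cdot$, this gives $\hat\mu^{\rm O}=(N+p)\hat\theta$ and $\hat\mu=(N+1)\hat\theta$.

For part (i), fix $\mu\in C$.
Since $C+\ep\mu\subset C$ for $\ep\ge0$,
\[
e^{-\ep\mu_\cdot}\int_C\Big\{\prod_k(\xi_k+\ep\mu_k)^{x_k}\Big\}e^{-\xi_\cdot}\,d\xi\le Z(x),
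\]
with equality at $\ep=0$.
The integral is a polynomial in $\ep$, and differentiation at $0$ gives
\[
\sum_{k:\,x_k\ge1}x_k\mu_k\frac{Z(x-e_k)}{Z(x)}\le\mu_\cdot .
\]
By the identity $E[\mu_kf(X)]=E[X_kf(X-e_k)]$ of Hudson (1978),
\[
E\Big[\sum_k\frac{\mu_k^2}{\hat\mu^{\rm O}_k(X)}\Big]
=E\Big[\sum_{k:\,X_k\ge1}X_k\mu_k\frac{Z(X-e_k)}{Z(X)}\Big]\le\mu_\cdot .
\]
Hence the risk of $\hat\mu^{\rm O}$ under $L^\chi$ is at most $(\mu_\cdot+p)-2\mu_\cdot+\mu_\cdot=p$.
Theorem \ref{thm:main} gives $R^\chi\ge p$, which proves (i).

For part (ii), the entropy risk of $\hat\mu$ minus that of $\hat\mu^{\rm O}$ is
\[
-(p-1)+\mu_\cdot E\Big[\log\frac{N+p}{N+1}\Big]\le-(p-1)+(p-1)E\Big[\frac{\mu_\cdot}{N+1}\Big]=-(p-1)e^{-\mu_\cdot}.
\]
Together with (i) and $L^{\KL}\le L^\chi$, this proves the domination and the risk bound.

For admissibility we use the method of Blyth (1951).
Let $\phi_n(\La)=\{1-\log(1+\La)/\log(1+n)\}_+$ and take the finite prior $\phi_n(\La)^2d\La\,\omega(d\theta)$.
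Its Bayes estimator has the form $\delta_n(N)\hat\theta$.
Put $P_l(\La)=\La^le^{-\La}/l!$ and $c_n(l)=\int_0^\infty\phi_n^2P_l\,d\La$.
Since $(\La P_l)'=(l+1-\La)P_l$, integration by parts gives
\[
c_n(l)\{\delta_n(l)-l-1\}=2\int_0^\infty\phi_n\phi_n'\La P_l\,d\La .
\]
The posterior loss of $\hat\mu$ exceeds the minimum by $L^{\KL}(\hat\mu,\delta_n(N)\hat\theta)\le\{\delta_n(N)-N-1\}^2/(N+1)$.
By the Cauchy--Schwarz inequality, the excess integrated risk is at most
\[
\sum_{l=0}^\infty c_n(l)\frac{\{\delta_n(l)-l-1\}^2}{l+1}
\le4\int_0^\infty(\phi_n')^2\La^2\sum_{l=0}^\infty\frac{P_l}{l+1}\,d\La
\le4\int_0^\infty(\phi_n')^2\La\,d\La\le\frac4{\log(1+n)} .
\]
If an estimator $d$ dominated $\hat\mu$, strict convexity would make the risk of $(d+\hat\mu)/2$ strictly smaller than that of $\hat\mu$ everywhere.
Since $\phi_n\ge\phi_1$, the excess would then be bounded away from zero, which is a contradiction.
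\qed

\pf{Theorem \ref{thm:pred}}
Given $\la$, let $Y(t)\sim\Po(t\nu)$ be independent of $X$.
For a prior with compact support in $(0,\infty)^m$, let $r_t$ be the Bayes risk under $L^{\KL}$ for estimating $\nu$ from $(X,Y(t))$.
The Bayes predictive risk is the conditional mutual information of $\nu$ and $Y$ given $X$, and it equals
\begin{equation}\label{eq:integral}
\int_0^1r_t\,dt .
\end{equation}
This is the information--estimation identity for the Poisson channel (Guo, Shamai and Verd\'u 2008; Atar and Weissman 2012), applied conditionally on $X$; compare Proposition 5.1 of Hamura (2021).
The pair $(X,Y(t))$ follows our model, with the rows of $tB$ appended to $A$.
Its Fisher information is $I_A+tI_B$, so its function $\gamma$ is
\[
\gamma_t(\la)=\sum_i\frac{\eta_i(\la)}{1+t\eta_i(\la)},\qquad\text{and}\qquad
\int_0^1\gamma_t(\la)\,dt=\sum_i\log\{1+\eta_i(\la)\}.
\]
The priors of Lemma \ref{lem:lower} do not depend on $t$.
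So (\ref{eq:integral}) and Fatou's lemma give $R^{\rm P}\ge\De/2$.

For the upper bounds, let $Q=\max\{1,\sup_{i,\la}\eta_i(\la)\}$ and $\psi(q)=q/\log(1+q)$, which is increasing.
For $0<\eta\le Q$,
\[
\frac\eta{1+t\eta}\le\min(\eta,1/t)\le\psi(\min(Q,1/t))\log(1+\eta).
\]
Thus $\sup_\la\gamma_t(\la)\le\De\,\psi(\min(Q,1/t))$.
Moreover,
\[
\int_0^1\psi(\min(Q,1/t))\,dt=\frac1{\log(1+Q)}+\int_1^Q\frac{dq}{q\log(1+q)}
\le\frac1{\log2}+2\log\frac{\log(1+Q)}{\log2}.
\]
By Lemma \ref{lem:upper}, (\ref{eq:integral}) and Lemma \ref{lem:minimax}, $R^{\rm P}$ is at most $11\De/5$ times the right-hand side.
Part (i) follows from $\log(1+Q)\le\max(\De,1)$, and part (ii) is the case $Q=1$.

For part (iii), the nonzero eigenvalues $\eta_i$ equal $s$, and there are $p$ of them.
Apply Theorem \ref{thm:balanced} to $X+Y(t)\sim\Po((1+st)\mu)$ and multiply the estimator by $s/(1+st)$.
This gives $r_t\le sp/(1+st)$ for every prior, and (\ref{eq:integral}) and Lemma \ref{lem:minimax} complete the proof.
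\qed

\end{document}
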